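# Interference Channels with One Informed Transmitter: Capacity Results and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of the injective deterministic Z-interference channel is known when the interfering transmitter has noncausal state information. We study what happens when the informed user also suffers interference. Suppose that signals add in finite vector spaces, and that the uninformed transmitter's links are linear and do not depend on the state. We then find the capacity region for an i.i.d. state that acts arbitrarily on the informed transmitter's links. Under a logarithmic moment condition, we determine the Gaussian counterpart to within 1.8 bits per real receive dimension. In the deterministic case, revealing the state to the informed user's receiver does not help. We prove that, among Z-channels whose signals are combined by a Latin square, this property characterizes vector addition. Finally, we show that no computable formula covers all injective deterministic channels: when the informed transmitter belongs to the interfered user, no algorithm approximates the capacity region, even for the Z topology.

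## I. Introduction

El Gamal and Costa [1] found the capacity region of the injective deterministic interference channel, and their argument underlies the constant-gap results for Gaussian channels [2], [3]. Kolte, Özgür and Permuter [4] added a state known in advance to one transmitter. They solved the deterministic Z-channel in which the informed user causes interference but suffers none. Their formula holds for every injective way of combining signals, and it is unchanged when the informed user's receiver learns the state [4, Theorem 3 and Remark 1].

This paper restores the missing link. In Gel'fand–Pinsker coding [5], a message is represented by a bin of codewords. The informed user's receiver now faces two unknowns that it does not want: the position within the bin and the interfering codeword. Both consume rate unless they are aligned, and whether they can be aligned depends on the algebra of the channel.

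Our first result concerns channels in which signals add in finite vector spaces and the uninformed transmitter's links are fixed and linear. We give a multicoding scheme that aligns the bins with the interference and achieves the capacity region (Theorem 2). The state may act on the informed transmitter's two links in any way, for example by fading, on/off switching or defects. For the corresponding Gaussian channel, under a logarithmic moment condition, the scheme is within a universal constant of capacity (Theorem 3).

Our second result explains the role of vector addition. We let the informed user's receiver combine its two signals through an arbitrary Latin square, and remove the other cross link. State information at that receiver is useless for all state models and all balanced second links exactly when the square is a relabeled vector-space addition table (Theorem 4). For addition modulo $m$, this means that $m$ is prime.

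Our third result is that the general problem has no computable solution. If the cross link of [4] is reversed, no algorithm approximates the symmetric capacity from the channel tables (Theorem 5).

Earlier work on two-sided channels with state gives inner bounds, and capacity results for additive states in particular regimes [6]–[8]. Structured codes are known to help in multiple-access channels with separately known states [9], [10]. Cohen and Zamir [11] showed that noise with many distinct differences obstructs dirty paper coding. Network coding is undecidable [12], and the capacity of general Gaussian networks is uncomputable [13]. Theorem 5 needs only two users, one state and no noise. It rests on the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick [14], [15].

### Organization

Section II describes the models. Sections III, IV and V treat additive channels, Latin squares and general injective channels, and Section VI concludes. The Appendix contains two lemmas.

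## II. Model

Logarithms are to base 2, and "whp" means with probability tending to one. For $k\in\{1,2\}$, the other index is $j$. Notation introduced in a proof is local to its section.

The messages $M_1,M_2$ are uniform, the state sequence $S^n$ is i.i.d., and all three are independent. Encoder 1 observes $(M_1,S^n)$ and encoder 2 observes $M_2$. Decoder $k$ recovers $M_k$ from $Y_k^n$. Let $\mathcal C$ be the closed capacity region under vanishing average error, and let $\mathcal C^+$ be the region when decoder 1 also knows $S^n$. Write
$$V=v(X_1,S),\qquad T_1=t_1(X_1,S),\qquad T_2=t_2(X_2).$$

### A. Injective Deterministic Channel

All alphabets are finite, and
$$Y_1=y_1(V,T_2),\qquad Y_2=y_2(X_2,T_1),$$
where $y_1$ and $y_2$ are injective in their second arguments. The state-dependent model of [4] is the case of constant $T_2$. We call the case of constant $T_1$ the *reversed Z-channel*. The channel is *additive* if $Y_1=V+T_2$ in a vector space over a finite field $\mathbb F$.

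### B. Gaussian Channel

The inputs are real vectors with $\|X_k^n\|^2\le nP_k$, where $P_k>0$. For fixed matrices $H_{12},H_{22}$, we have $T_2=H_{12}X_2$ and
$$Y_1=V+H_{12}X_2+Z_1,\qquad Y_2=T_1+H_{22}X_2+Z_2,$$
with independent noises $Z_k\sim N(0,I_{d_k})$. The state takes values in a standard Borel space, and $v,t_1$ are measurable. We assume that $E\log(1+\|V\|+\|T_1\|)<\infty$ whenever $E\|X_1\|^2<\infty$. This makes all the differential entropies below finite.

## III. Additive Channels

### A. Results for Additive Channels

We treat both models together. In the deterministic model, $h$ denotes entropy and all noise variables are zero. In the Gaussian model, $h$ denotes differential entropy.

An *input law* is a distribution $p(q)p(x_1|s,q)p(x_2|q)$ with $Q$ finite that meets the power constraints, if any, in expectation. Let $W_k=T_k+E_k$, where $E_k$ is an independent copy of $Z_j$. Put $S_1=S$ and let $S_2$ be constant. With $z_k=h(Z_k)$ and $\iota_k=I(W_k;S_k|Q)$, define
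$$\begin{aligned}
a_k&=h(Y_k|T_j,S_k,Q)-z_k,& b_k&=h(Y_k|T_j,W_k,S_k,Q)-z_k,\\
c_k&=h(Y_k|S_k,Q)-z_k-\iota_j,& e_k&=h(Y_k|W_k,S_k,Q)-z_k-\iota_j.
\end{aligned}$$
Let $\mathcal R$ be the closure of the set of nonnegative pairs that satisfy, for some input law,
$$\begin{aligned}
R_1&\le a_1,\qquad R_2\le\min\{a_2,c_2\},\\
R_1+R_2&\le\min\{b_1+c_2,\ c_1+b_2,\ e_1+e_2\},\\
2R_1+R_2&\le b_1+c_1+e_2,\\
R_1+2R_2&\le e_1+b_2+c_2.
\end{aligned}\tag{1}$$
These inequalities hold if and only if there are $r_1,r_2\ge0$ with
$$R_k\le F_k:=\min\{a_k,\ b_k+r_k,\ c_k-r_j,\ e_k+r_k-r_j\},\qquad k=1,2.\tag{2}$$
Indeed, apart from $R_k\le a_k$, condition (2) reads
$$(R_k-b_k)^+\le r_k\le c_j-R_j,\qquad R_1-e_1\le r_1-r_2\le e_2-R_2.$$
Eliminating $r_1,r_2$ gives (1), together with $R_1\le c_1$ and $R_1+R_2\le\min\{e_1+c_2,c_1+e_2\}$. The extra bounds are redundant because $a_1\le c_1$ and $b_1\le e_1\le c_1$.

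Let $W_2'$ be a copy of $W_2$ that is independent of everything else given $Q$, and put
$$\delta=h(W_2'-W_2|Q)-h(W_2|Q).$$
Let $(g_1,g_2)=(\frac{d_1}2\log3,\frac{d_2}2)$ in the Gaussian model and $(0,0)$ in the deterministic model.

**Theorem 1.** *In both models, $\mathcal C\subseteq\mathcal C^+\subseteq\mathcal R$. For an additive deterministic channel or a Gaussian channel, every input law and all $r_1,r_2\ge0$ give*
$$\big((F_1-\delta-g_1)^+,\ (F_2-g_2)^+\big)\in\mathcal C.$$

For a deterministic channel with constant $T_2$, we have $\delta=0$ and recover the region of [4, Theorem 3].

**Theorem 2.** *Consider the deterministic channel*
$$Y_1=V+H_{12}X_2,\qquad Y_2=T_1+H_{22}X_2,$$
*where $X_2$ ranges over a vector space over $\mathbb F$ and the matrices are fixed. For arbitrary $p(s)$, $v$ and $t_1$, both $\mathcal C$ and $\mathcal C^+$ equal the set of nonnegative pairs satisfying (1) for some $p(x_1|s)$, with $X_2$ uniform and $Q$ constant.*

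**Theorem 3.** *For the Gaussian channel of Section II-B, $(R_1,R_2)\in\mathcal R$ implies*
$$\Big(\big(R_1-\tfrac{d_1}2\log12\big)^+,\ (R_2-d_2)^+\Big)\in\mathcal C.$$

### B. Proof of Theorem 1

*Converse.* Given a code, let $Q$ be a uniform time index and set $nr_k=I(T_k^n;W_k^n|S_k^n)$. Since the state is i.i.d.,
$$h(Y_k^n|M_k,S_k^n)=h(W_j^n)=nz_k+nr_j+I(W_j^n;S_j^n)\ge n(z_k+r_j+\iota_j).$$
Data processing gives $I(Y_k^n;W_k^n|S_k^n)\le nr_k$, so
$$h(Y_k^n|S_k^n)\le n\min\{h(Y_k|S_k,Q),\ r_k+h(Y_k|W_k,S_k,Q)\}.$$
Subtracting bounds $\frac1nI(M_k;Y_k^n|S_k^n)$ by the last two terms in (2).

For the first two terms, also reveal $T_j^n$, which is independent of $(M_k,S_k^n,W_k^n)$. The subtracted entropy becomes $nz_k$, and the same upper bounds hold with $T_j$ in the conditioning. Fano's inequality completes the converse.

*Achievability.* Encoder 1 simulates an interfering codeword of its own and bins the resulting imitation of $Y_1^n$. We analyze the scheme by conditioning an i.i.d. experiment on cosets, following the output-statistics method of [16]. Random codes, their exponents and their index or covolume $\omega$ are defined in Appendix A. In the deterministic model, embed the alphabets of $T_1$ and $Y_2$ arbitrarily in finite vector spaces.

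Let $U=V+W_2'+E_0$, where $E_0$ is another independent copy of $Z_1$. Fix $\epsilon>0$ and put
$$\alpha_k=h(W_k|S_k,Q)-r_k-\epsilon,\qquad \gamma_k=F_k+z_k+\iota_j+r_j-\epsilon.$$
Thus $h(W_k|Q)-\alpha_k=\iota_k+r_k+\epsilon$. Lemma 1 applies to each of the following families:

1. $(W_1,W_2',U)$ given $(S,Q)$, with exponents $(\alpha_1,\alpha_2,\gamma_1)$.
2. $(W_1,W_2,Y_2)$ given $Q$, with exponents $(\alpha_1,\alpha_2,\gamma_2)$.

For subsets that omit the third variable, this follows from independence and $r_k\ge0$. The other four subsets correspond to the four terms of $F_k$. In the first family we use that $U$ is distributed as $Y_1$ plus independent noise, jointly with $(W_1,S,Q)$, and that $U-W_2'=V+E_0$. In the second we use that conditioning $Y_2$ on $W_1$ leaves at least as much entropy as conditioning it on $T_1$.

#### Codebook Generation

Draw $Q^n$ i.i.d., and draw independent random codes $\Lambda_k,\Gamma_k$ with exponents $\alpha_k,\gamma_k$. All laws below are conditional on these choices. In the *ideal experiment*, the single-letter variables are drawn memorylessly and determine the cosets
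$$K_1=W_1^n+\Lambda_1,\quad K_2=W_2^n+\Lambda_2,\quad K_2'=W_2'^n+\Lambda_2,\quad K_0=U^n+\Gamma_1.$$
In the actual code, draw $K_1,K_2,K_2'$ and one bin $K_0(m_1)$ per message independently and uniformly. For each $m_2$, draw $(X_2^n,W_2^n)(m_2)$ independently from its ideal law given $K_2$.

#### Encoding

Encoder 2 sends $X_2^n(m_2)$. Encoder 1 draws $(X_1^n,W_1^n,W_2'^n,U^n)$ from its ideal law given $S^n,K_1,K_2'$ and $K_0=K_0(m_1)$, and sends $X_1^n$. Conditional laws that are undefined are chosen arbitrarily.

Apply Lemma 1 to the first family and to $W_2$ alone. It shows that the variables belonging to the transmitted messages are within $o(1)$ of the ideal experiment in total variation. An event that holds whp in one experiment therefore holds whp in the other.

#### Decoding

For a variable $A$, let $\mathcal T(A)$ be the set of sequences whose density given $Q^n$ is at least $2^{-n(h(A|Q)+\epsilon)}$. This set contains $A^n$ whp and has measure at most $2^{n(h(A|Q)+\epsilon)}$. Define
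$$\mathcal D_1=\big((K_2'-K_2)\cap\mathcal T(W_2'-W_2)\big)+\mathcal T(E_0+E_2-Z_1).$$
Decoder 1 looks for the unique bin that meets $Y_1^n+\mathcal D_1$. Using ideal densities, decoder 2 looks for the unique $m_2$ with
$$p(Y_2^n|X_2^n(m_2),K_1,K_2)>2^{n(R_2+\epsilon)}\,p(Y_2^n|K_1,K_2).\tag{3}$$

#### Probability of Error

Since $U-Y_1=(W_2'-W_2)+(E_0+E_2-Z_1)$, decoder 1 accepts the correct bin whp. The key point is that $W_2'^n-W_2^n$ lies in a single uniform coset of $\Lambda_2$. Hence $\mathcal D_1$ has mean measure at most $2^{n(r_2+\delta+z_1+g_1+O(\epsilon))}$. A wrong bin is independent of $(Y_1^n,\mathcal D_1)$, so it is accepted with probability at most this mean divided by $\omega(\Gamma_1)$. Decoding succeeds if $R_1<F_1-\delta-g_1-O(\epsilon)$.

By Markov's inequality, a wrong codeword satisfies (3) with probability at most $2^{-n(R_2+\epsilon)}$. For the correct codeword, the left side of (3) is the conditional density of $T_1^n+Z_2^n$ at its realized value. That value lies whp in
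$$\mathcal D_2=\big(K_1\cap\mathcal T(W_1)\big)+\mathcal T(Z_2-E_1).$$
The measure of $\mathcal D_2$ is whp at most $2^{n(\iota_1+r_1+z_2+g_2+O(\epsilon))}$. The left side of (3) is therefore whp at least $2^{-n(\iota_1+r_1+z_2+g_2+O(\epsilon))}$.

On the right side, $p(Y_2^n|K_1,K_2)$ is at most the conditional density of the coset $Y_2^n+\Gamma_2$. By Lemma 1 for the second family, this is whp at most $2/\omega(\Gamma_2)$. So (3) holds whp if $R_2<F_2-g_2-O(\epsilon)$.

A user whose rate bound is nonpositive runs the same encoder with a single message. In the Gaussian model, the input powers are whp at most $P_k+\epsilon$. Replace violating inputs by zero and append $O(\epsilon n)$ zeros. Finally, fix a good realization of all the randomness in the code and let $\epsilon\to0$. ∎

### C. Proofs of Theorems 2 and 3

*Theorem 2.* Add an independent uniform vector to $X_2$. This vector only translates $Y_1,Y_2,T_2$, so conditioning on it restores the old entropies. Hence none of $a_k,b_k,c_k,e_k$ decreases.

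Now $X_2$ is uniform and independent of $(Q,S,X_1)$. Dropping $Q$ cannot decrease a conditional entropy, and cannot increase $\iota_1$ because $Q$ is independent of $S$. Since $T_2$ is uniform on a subspace, $\delta=0$, and the two bounds of Theorem 1 coincide. The union over $p(x_1|s)$ is closed by compactness. ∎

*Theorem 3.* We use the argument of Zamir and Erez [17]. Let $A\in\mathbb R^d$ have nonsingular covariance and be independent of $(B,C)$. Let $\bar A$ be an independent Gaussian with the same covariance. By data processing,
$$h(B+A|C)\le h(B+A+\bar A|C)\le h(B+\bar A|C)+I(A;A+\bar A)\le h(B+\bar A|C)+\tfrac d2.\tag{4}$$

For each value of $Q$, replace $X_2$ by a centered Gaussian with the same covariance. Then $a_1,b_1,\iota_1$ are unchanged, and $a_2,b_2$ do not decrease. By (4) with $A=H_{k2}X_2+Z_k$, the terms $c_1,e_1$ lose at most $d_1/2$, and $c_2$ loses at most $d_2/2$.

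For $e_2$, let $A$ be the error in the best linear estimate of $H_{22}X_2+Z_2$ from $W_2$. Then $h(Y_2|W_2)\le h(T_1+A)$, with equality for Gaussian $X_2$. So $e_2$ also loses at most $d_2/2$.

Thus $F_k$ loses at most $d_k/2$. The new input law has $\delta=d_1/2$, and Theorem 1 gives the claim. ∎

## IV. Channels Defined by Latin Squares

### A. Result for Latin Squares

Let $*$ be an operation on a set $\mathcal L$ of size $m\ge2$ that is bijective in each argument. Consider the reversed Z-channel
$$Y_1=V*X_2,\qquad Y_2=u(X_2),\qquad V,X_2\in\mathcal L,$$
where $u$ is *balanced*, meaning that its nonempty fibers have equal size. With $\kappa=E\log|v(\mathcal X_1,S)|$, the region $\mathcal C^+$ is
$$R_1\le\kappa,\qquad R_2\le\log|u(\mathcal L)|,\qquad R_1+R_2\le\log m.\tag{5}$$
The converse follows from Theorem 1. For achievability, take $X_2$ uniform and $V$ uniform on $v(\mathcal X_1,S)$, and let receiver 1 decode both messages. In particular, $\mathcal C^+$ does not depend on the square.

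A *relabeling* applies separate bijections to the two inputs and the output of $*$. In the *defect model*, $V$ is stuck at a uniformly distributed value with probability $2/3$, and otherwise equals $X_1\in\mathcal L$.

**Theorem 4.**

(a) *For the defect model with $u$ the identity, $\mathcal C=\mathcal C^+$ if and only if $*$ is a relabeled abelian group operation.*

(b) *With $u$ the identity, $\mathcal C=\mathcal C^+$ for all $p(s)$ and $v$ if and only if $*$ is a relabeled abelian group operation of squarefree exponent.*

(c) *We have $\mathcal C=\mathcal C^+$ for all $p(s)$, $v$ and balanced $u$ if and only if $*$ is relabeled addition in a vector space over a finite field.*

### B. Proof of Theorem 4

*Sufficiency.* Part (c) follows from Theorem 1 with $X_2$ uniform. For (a) and (b), time sharing with $(0,\log m)$ reduces the task to achieving $(\kappa,\log m-\kappa)$. Let $G$ be the group. Encoder 2 uses a subgroup $\Lambda\le G^n$ as its codebook. Encoder 1 places $V^n$ in the coset that represents its message, and receiver 1 reduces modulo $\Lambda$.

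For (a), as in coding for defective memories [18], let $\Lambda$ be the kernel of a uniform matrix over $\mathbb Z_m$ with $\lfloor(1/3-\epsilon)n\rfloor$ rows. Its restriction to the free positions has full row rank modulo every prime factor of $m$ whp. Every coset can then be reached.

For (b), write $G=\prod_pG_p$, where $G_p$ is a vector space over $\mathbb F_p$. Let $V=(V_p)$ be uniform on $v(\mathcal X_1,S)$. Let $\Lambda$ be a product of random codes with exponents $H(V_p|S,(V_{p'})_{p'<p})-\epsilon$. By Lemma 1, a uniform coset can be reached whp.

*Necessity in (a).* Take codes with vanishing error whose rates tend to $(\frac13\log m,\frac23\log m)$. Write $\simeq$ and $\lesssim$ for relations up to $o(n)$. Put $N=\frac n3\log m$, $A=V^n$, $B=X_2^n$ and $C=A*B$.

We use Marton's transportation inequality [19]: a law at relative entropy $o(n)$ from a product law on $n$ finite coordinates can be coupled to it with expected Hamming distance $o(n)$. The argument below is an entropy version of the bisymmetry theorem for quasigroups [20]. Related obstructions for exact group codes appear in [21].

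*Step 1: Three blocks.* Let $\Sigma$ be the set of stuck positions. By Fano's inequality and the Latin property,
$$2N=H(A_\Sigma|\Sigma,M_1)\le H(A|\Sigma,M_1)\le H(A|M_1)\le H(C|M_1)\lesssim2N,$$
and $2N\lesssim H(B)\le H(C|M_1)$. Hence $I(\Sigma;A,M_1)\simeq0$ and $H(A|A_\Sigma,\Sigma,M_1)\simeq0$.

Marton's inequality, applied given $(A,M_1)$, gives a copy $\Omega$ of $\Sigma$ that is independent of $(A,M_1)$ and has $E|\Omega\triangle\Sigma|=o(n)$. Describing $(\Sigma,A_\Sigma)$ from $(\Omega,A_\Omega)$ takes $o(n)$ bits, so $H(A|A_\Omega,\Omega,M_1)\simeq0$.

Assign the positions independently and uniformly to three blocks, indicated by subscripts. The union of any two blocks is distributed as $\Omega$. By averaging the nonnegative deficits, we can fix a message and a partition such that the blocks have size $n/3+o(n)$ and
$$H(A)\simeq H(B)\simeq H(C)\simeq2N,\qquad H(A|A_i,A_l)\simeq0\quad(i\ne l).$$

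Call a random word *tight* if both the word and each pair of its blocks have entropy $\simeq2N$. Then $A$ is tight. So is $C$, since $H(C_i,C_l)\ge H(A_i,A_l)$. So is $B$, since $H(B|B_i,B_l)=H(C|C_i,C_l,A)\simeq0$.

*Step 2: A copy.* Let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $(C,B_1)$. Then
$$H(C,B,B')=2H(C,B)-H(C,B_1)\gtrsim5N.$$
Each of $(B_1,B_3,B_3')$ and $(B_2,B_2',B_3)$ determines $(B,B')$ up to $o(n)$ bits. It follows that $H(B,B')\simeq3N$ and $I(C;B,B')\simeq0$. With $\beta=(B_3,B_3')$ and $\Theta=(B_2,B_2')$, we also get
$$H(\beta)\simeq2N,\qquad H(\beta|\Theta)\simeq N.\tag{6}$$

Define $(D,P,P')$ in either of two ways:

1. $D$ is a fresh independent copy of $A$, and $(P,P')=(D*B,D*B')$.
2. $D=C$ and $(P,P')=(A,A')$.

In both cases $D,P,P'$ are tight, $P_1=P_1'$, and $I(D;B,B')\simeq0$. Also, $(P,P')$ is a letterwise function of $(D,B,B')$. Therefore
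$$H(\beta,D_3|\Theta,D_2)\simeq2N,\qquad H(P_3,P_3'|\Theta,D_2)\lesssim H(P_1)\lesssim N.\tag{7}$$

*Step 3: A single letter.* Let $\rho_b$ be the permutation $a\mapsto a*b$. Let $K_1$ and $K_2$ be the channels that send $(b,b')$ to a uniform point on the graph of $\rho_{b'}\rho_b^{-1}$ and of $\rho_{b'}^{-1}\rho_b$, respectively. They describe the two constructions above when the letter of $D$ is uniform.

Choose $t$ uniformly in the third block. Let $\nu$ be the conditional law of $\beta(t)$ given $t$, $\Theta$ and the earlier letters of $\beta$. This is a random pmf on $\mathcal L^2$. By (6), $EH(\nu)\to\log m$, and $E\nu$ tends to the uniform law.

Let $\mu$ be the conditional law of $(\beta(t),D(t))$ given, in addition, $D_2$ and the earlier letters of $D_3$. By the chain rule, (6) and (7), the mean relative entropy of $\mu$ from $\nu\times\text{uniform}$ tends to zero. Apply the chain rule to the second part of (7), and use Pinsker's inequality and continuity of entropy. This gives
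$$\limsup EH(\nu K_i)\le\log m,\qquad i=1,2.$$

Pass to a subsequential limit in distribution of $\nu$. Every row of $K_i$ has entropy $\log m$. By strict concavity, both $\rho_{b'}\rho_b^{-1}$ and $\rho_{b'}^{-1}\rho_b$ are almost surely constant on the support of $\nu$. In particular, $b$ determines $b'$ on that support. Since $EH(\nu)=\log m$, every $b$ occurs there as a first coordinate. Since $E\nu$ is uniform, every pair belongs to such a support.

Relabel the output so that some $\rho_0$ is the identity, and apply this conclusion to the pair $(0,b)$. For every $c$ there is a $c'$ with
$$\rho_{c'}=\rho_b\rho_c=\rho_c\rho_b.$$
So the permutations $\rho_b$ form an abelian group. The Latin property makes its action simply transitive, which proves (a).

*Necessity in (b) and (c).* By (a), we may assume that $*$ is addition in an abelian group $G$. For a prime $p$ dividing $m$, take $V=S+X_1$, with $S$ uniform on $G$ and $X_1\in pG$.

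Suppose that $(R_1,R_2)=(\log|pG|,\log|G/pG|)$ is achievable. For a suitable fixed message, $A=V^n$ and $B=X_2^n$ satisfy $H(A+B)\lesssim nR_2\lesssim H(B)$. If $\phi$ is reduction modulo $pG$, then $H(\phi A)=nR_2$. Since $\phi(pB)=0$, Lemma 2 gives
$$H(B|\phi B)\simeq0,\qquad H(pB)\simeq0.\tag{8}$$
So $\phi B$ has full entropy up to $o(n)$. Multiplication by $p$ maps $G/pG$ onto $pG/p^2G$, and hence $H(pB)\gtrsim n\log|pG/p^2G|$. By (8), $pG=p^2G$ for every $p$. This proves (b).

For (c), suppose that $G$ has squarefree exponent with at least two prime factors. Choose a nontrivial $G_p$ of least size, and let $u(x)=px$. Then $|pG|\ge|G/pG|$, so the rate pair above satisfies (5). But (8) says that $H(Y_2^n)\simeq0$, which contradicts $R_2>0$. ∎

**Remark 1.** For the binary defect model, Step 1 gives $H(A+B)\simeq H(A)\simeq H(B)$. By [22, Theorem 1.8], $X_2^n$ is then within entropic Ruzsa distance $o(n)$ of the uniform law on a linear code. In this sense, every code sequence that approaches the corner point requires the *uninformed* user to be nearly linear.

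## V. General Injective Channels

### A. Result for General Injective Channels

**Theorem 5.** *There is no algorithm that, given the tables of an injective deterministic reversed Z-channel with uniform state and a rational $\epsilon>0$, computes $\max\{R:(R,R)\in\mathcal C\}$ to within $\epsilon$.*

We use the undecidability of the sofic value of a subgroup test ([14, Section 7] with [15, Theorem 1.1]) in the following form.

> From a Turing machine one can compute a finite set $K$ of words in a finitely generated free group and a family $\mathcal F_0$ of subsets of $K$. In an action on a finite set, call a point *good* if the set of words in $K$ that fix it belongs to $\mathcal F_0$. The supremum, over finite actions, of the fraction of good points is 1 if the machine halts and is less than 1 otherwise.

We may assume that $\mathcal F_0$ is nonempty, since otherwise the machine is known not to halt.

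### B. Proof of Theorem 5

*Step 1: A test that only asks for fixed points.* Take as letters the generators, their formal inverses, a letter $J$, and letters $c_{w,1},c_{w,2},c_{w,3}$ for each $w\in K$. An *assignment* gives each letter $s$ a permutation $\pi_s$ of $\mathcal P=[1:n]\times\{0,1\}$, with $\pi_J$ flipping the second coordinate. Extend it to words by $\pi_{sw}=\pi_s\pi_w$.

Let $\mathcal F$ consist of all sets obtained from some $F_0\in\mathcal F_0$ by adding:

- the word $s^{-1}s$ for each generator $s$;
- for each $w\in K\setminus F_0$, the words $c_{w,i}$ and $w^{-1}Jc_{w,i}w$ for one choice of $i$.

A point *passes* if it is fixed by every word of some $F\in\mathcal F$. We claim that the passing fraction has supremum 1 exactly when the machine halts.

Given an action on $[1:n]$, let it act on the first coordinate. For each $w$, color $[1:n]$ with three colors so that every point moved by $w$ differs in color from its image. Let $c_{w,i}$ flip the second coordinate over the points of color $i$. Taking $i$ to be the color of the image shows that both lifts of a good point pass.

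Conversely, suppose that all but a vanishing fraction of the points pass. The formal inverses then agree with the true inverses outside a vanishing fraction, so we may assume that they are equal. A point fixed by all of $w$, $c_{w,i}$ and $w^{-1}Jc_{w,i}w$ would be fixed by $J$, which is impossible. Passing points are therefore good, and the claim follows.

*Step 2: The channel.* Let $\mathcal W$ consist of the words occurring in $\mathcal F$ and all their suffixes, including the empty word $\emptyset$. Fix a prime $r>|\mathcal F|$. Each channel use carries two points, so blocks of length $n$ are indexed by $\mathcal P$.

A *label* $a$ assigns to each point elements $x^w$ for $w\in\mathcal W$, $y$, and $y^s$ for each letter $s$, all in $\mathbb Z_r$. Write $x=x^\emptyset$. The label is *legal* if:

- $y^J$ is $y$ with the two points of each channel use exchanged;
- at each point, there is an $F\in\mathcal F$ with $x^w=x$ for all $w\in F$.

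Every $(x,y)$ extends to a legal label. Index by $g$ the following pairs $(\ell_g,\ell_g')$ of linear forms in the label:
$$(x,\ x^w),\qquad(y,\ y^s),\qquad(x^w+y,\ x^{sw}+y^s)\quad\text{for }sw\in\mathcal W.\tag{9}$$
Choose distinct primes $p_g\equiv1\pmod r$ and elements $\zeta_g\in\mathbb F_{p_g}$ of order $r$.

For an integer $L\ge1$, let $Z_g,Z_g',f_g,f_g'$ take a value in $\mathbb F_{p_g}^L$ at each point. The state is $(x,y,f)$ and is uniform. Encoder 1 chooses $f'$ and a legal label extending $(x,y)$, and the channel replaces illegal choices by a legal default. Put $V=(a,f,f')$, $X_2=(Z,Z')$, and
$$Y_1=\big(\zeta_g^{\ell_g(a)}Z_g+f_g,\ \ \zeta_g^{\ell_g'(a)}Z_g'+f_g'\big)_g,\qquad Y_2=Z'.$$
We abbreviate this as $Y_1=D_aX_2+(f,f')$. It is an injective deterministic reversed Z-channel, and $R_2\le\kappa:=2L\sum_g\log p_g$.

We shall prove that
$$\text{the machine halts}\iff(\kappa,\kappa)\in\mathcal C\text{ for every }L.\tag{10}$$
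This implies the theorem. Running an approximation algorithm over all $L$ and all accuracies would detect non-halting, and would thus decide the halting problem.

*Step 3: From permutations to codes.* Let permutations act on vectors by $(\pi\xi)_{\pi(t)}=\xi_t$. Given an assignment, encoder 1 sets $x^w=\pi_wx$ and $y^s=\pi_sy$. Then $\ell_g'(a)=\rho_g\ell_g(a)$ for fixed permutations $\rho_g$.

Encoder 2 uses $Z$ as its message and sends $Z_g'=\rho_gZ_g$. Encoder 1 sends $f_g'=\rho_gf_g+m_g$, where $(m_g)$ is its message. Receiver 1 recovers $m_g$ by subtracting $\rho_g$ times the first output from the second.

At a channel use that contains a failing point, encoder 1 substitutes any legal label. This spoils a known set of message symbols, whose fraction tends to zero with the failing fraction. The forward implication in (10) follows.

*Step 4: From codes to alignment.* Suppose that $(\kappa,\kappa)\in\mathcal C$ for every $L$, and let $L\to\infty$. By Fano's inequality, we can choose for each $L$ a code of length $n$ and a fixed message $m_1$ such that $Y=Y_1^n$ and $B=X_2^n=(Z,Z')$ satisfy
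$$H(Y)\le n\kappa+o(n),\qquad H(Z')\ge n\kappa-o(n).$$
From here on, $V$ denotes the whole block. Since $H(Y|V)=H(B)$,
$$I(V;Y)=o(n).\tag{11}$$

In this step, $\simeq$ and $\lesssim$ allow the larger error $o(Ln)$. Put $A=D_a^{-1}(f,f')$, so that $A+B=D_a^{-1}Y$. Because $H(a)=O(n)$, we have $H(A+B)\lesssim n\kappa$, and the first half of $A$ has entropy $\simeq n\kappa$. Lemma 2 applies with $\phi$ the projection onto either half. Hence $H(Z)\simeq H(Z')\simeq n\kappa$, and either half of an aligned variable determines the other up to $o(Ln)$ bits.

Let $(\bar V,\bar B)$ be a conditionally independent copy of $(V,B)$ given $Y$. Put $\Theta=(V,\bar V)$ and $b=a-\bar a$. By (11),
$$I(V;\bar V)=o(n),\qquad H(B|\Theta)=H(Y|\Theta)\ge H(Y)-2I(V;Y)\simeq n\kappa.$$
Moreover, $\bar B-D_bB$ is a function of $\Theta$.

Fix $g$ and $c\in\mathbb Z_r$, and represent $\zeta_g^c$ by an integer. By Lemma 2,
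$$\Big(\prod_{g'\ne g}p_{g'}\Big)\big(\bar B-\zeta_g^cB\big)$$
is aligned. Only its $g$ component survives. Write $Z_g[\xi\ne c]$ for the restriction of $Z_g$ to the points where a vector $\xi$ differs from $c$. Given $\Theta$, the two halves of this aligned variable are equivalent to $Z_g[\ell_g(b)\ne c]$ and $Z_g'[\ell_g'(b)\ne c]$. These two restrictions therefore determine each other up to $o(Ln)$ bits, given $\Theta$.

The same statement holds with $B$ replaced by an independent copy $B^*$. Indeed, for any coordinate projection $\phi$ that depends on $\Theta$,
$$0\le H(\phi B+\phi B^*|\Theta)-H(\phi B|\Theta)\le I(B^*;B+B^*|\Theta)\simeq0,$$
and likewise with $B$ and $B^*$ exchanged. Thus $H(\phi B|\Theta)\simeq H(\phi B^*|\Theta)$.

For fixed $\xi,\xi'\in\mathbb Z_r^{\mathcal P}$, define, using the unconditional law of $B$,
$$\Delta(\xi,\xi')=\frac1{L\log p_g}\sum_c\Big(H\big(Z_g[\xi\ne c]\,\big|\,Z_g'[\xi'\ne c]\big)+H\big(Z_g'[\xi'\ne c]\,\big|\,Z_g[\xi\ne c]\big)\Big).$$
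We have shown that
$$E\,\Delta(\ell_g(b),\ell_g'(b))=o(n).\tag{12}$$

*Step 5: From alignment to permutations.* Write $\approx$ for expected Hamming distance $o(n)$. We claim that
$$\ell_g(b)\approx\text{a uniform vector}\implies\ell_g'(b)\approx\rho\,\ell_g(b)\text{ for a nonrandom permutation }\rho.\tag{13}$$

The function $\Delta$ has two useful properties. First, changing one entry of $\xi$ changes it by at most 4. Second, for up to three pairs $(\xi^i,\xi'^i)$ and any symbols $c_i$,
$$\Big|\#\{t:\xi^i_t=c_i\ \forall i\}-\#\{t:\xi'^i_t=c_i\ \forall i\}\Big|\le\sum_i\Delta(\xi^i,\xi'^i)+o(n),\tag{14}$$
uniformly in the vectors. To see this, take complements, which are unions of the sets used in $\Delta$. Every restriction of $Z_g$ or $Z_g'$ to $k$ points has entropy $kL\log p_g-o(Ln)$, so (14) follows from subadditivity of conditional entropy.

Let $\Phi(\xi)$ minimize $\Delta(\xi,\cdot)$. By (12) and the first property, $E\Delta(\xi,\Phi(\xi))=o(n)$ for uniform $\xi$. Applying (14) to independent uniform $\xi^1,\xi^2$ and their sum gives
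$$\Phi(\xi^1)+\Phi(\xi^2)\approx\Phi(\xi^1+\xi^2).$$
By the Blum–Luby–Rubinfeld theorem [23], a map between finite abelian groups that violates additivity on a fraction $\eta$ of pairs differs from a homomorphism on a fraction $O(\eta)$ of inputs, with an absolute constant. Applying it to each output coordinate gives a matrix $M$ with $\Phi(\xi)\approx M\xi$.

Now apply (14) to $\xi$ and $\xi+e$. It shows that $Me$ and $e$ have the same symbol counts up to $o(n)$, uniformly in $e$. We make four choices of $e$, each conclusion allowing $o(n)$ exceptions.

1. A uniform $e$ shows that the rows of $M$ are nonzero.
2. Set each entry of a uniform $e$ to zero independently with probability $1/2$. A row of weight $k$ gives a nonzero output with probability $(1-2^{-k})(1-1/r)$. So the rows have weight one.
3. The all-ones vector shows that their nonzero entries equal 1.
4. The indicator of the columns not used by these rows shows that all columns are used.

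Thus $M$ agrees with a permutation matrix $\rho$ outside $o(n)$ rows. Finally, let $\xi\approx\ell_g(b)$ be uniform. Applying (14) to $(\ell_g(b),\ell_g'(b))$ and $(\xi,\Phi(\xi))$ gives $\ell_g'(b)\approx\Phi(\xi)\approx\rho\,\ell_g(b)$. This proves (13).

*Step 6: The permutations pass the test.* Denote the components of $b$ by hats. The pair $(x,y)$ is uniform, and $I(x,y;\bar a)=o(n)$. Marton's inequality therefore gives a uniform pair $(\xi,\eta)$, independent of $\bar a$, with $(\hat x,\hat y)\approx(\xi,\eta)$.

Apply (13) to the first two kinds of pairs in (9). We obtain permutations with $\hat x^w\approx\sigma_w\xi$ and $\hat y^s\approx\pi_s\eta$. We may take $\sigma_\emptyset$ to be the identity and, by legality, $\pi_J$ to be the flip.

Since $\sigma_w\xi+\eta$ is uniform, (13) also applies to the third kind of pair, giving
$$\sigma_{sw}\xi+\pi_s\eta\approx\rho(\sigma_w\xi+\eta).$$
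Distinct linear forms in $(\xi,\eta)$ differ with probability $1-1/r$. Hence $\rho=\pi_s$ and $\sigma_{sw}=\pi_s\sigma_w$ outside $o(n)$ points. By induction, $\sigma_w=\pi_w$ outside $o(n)$ points. Consequently,
$$x^w-x\approx(\pi_w\xi-\xi)+(\bar x^w-\bar x),\qquad w\in\mathcal W.\tag{15}$$

At every point, legality makes the left side vanish for all words of some $F\in\mathcal F$. At a failing point, each $F$ contains a word that moves the point, and for that word the right side vanishes with probability $1/r$. So, with probability at least $1-|\mathcal F|/r>0$, the two sides of (15) differ at that point for some $w$.

There are therefore only $o(n)$ failing points, and the machine halts by Step 1. This proves (10). ∎

## VI. Discussion

The direction of the cross link in [4] is essential. When it leaves the informed user, injectivity alone yields a single-letter formula. When it enters the informed user, capacity depends on the algebra of the receiver and is in general uncomputable. Theorem 5 excludes the usual formulas with computably bounded auxiliary alphabets. It does not exclude characterizations with unbounded auxiliaries, such as that of [24] for the broadcast channel.

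Theorem 4 identifies when receiver state information is useless, but does not give the capacity region for the other squares, including addition modulo 4. Theorems 2 and 3 do not cover a state that also changes the uninformed transmitter's gains.

## Appendix

### A. Coset Covering Lemma

A *space* is a finite vector space with counting measure, or $\mathbb R^d$ with Lebesgue measure. A *random code of exponent $\alpha$* in its $n$th power is, respectively, a uniform subspace of codimension $\lfloor n\alpha^+/\log|\mathbb F|\rfloor$ or a Haar-random lattice of covolume $2^{n\alpha}$. Its index or covolume satisfies $\omega\ge2^{n\alpha-O(1)}$.

A uniform coset has on average $\operatorname{measure}(\mathcal A)/\omega$ points in a set $\mathcal A$. For $f\ge0$, we also have
$$E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)\le\frac1\omega\int f.\tag{16}$$
This follows by symmetry in the finite case and is Siegel's mean value theorem [25] in the real case.

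**Lemma 1.** *Take $n$ i.i.d. copies of $(C,A_1,\dots,A_l)$, where each $A_i$ lies in a space. Let $\Lambda_i$ be independent random codes with exponents $\alpha_i$, and suppose that*
$$\sum_{i\in I}\alpha_i<h(A_I|C)<\infty\qquad\text{for every nonempty }I.$$
*Then, given $C^n$ and the codes, the cosets $A_i^n+\Lambda_i$ approach independent uniform cosets in mean total variation.*

*Proof.* Omit finite components with $\alpha_i\le0$, which have only one coset. The others have $\omega_i\le2^{n\alpha_i}$. At the realized cosets, the likelihood ratio against the uniform law is
$$\Psi=\prod_i\omega_i\sum_{\lambda\in\prod_i\Lambda_i}p(A^n+\lambda|C^n).$$
Group the terms by $I=\{i:\lambda_i=0\}$ and apply (16):
$$E[\Psi|A^n,C^n]\le1+\sum_{I\ne\emptyset}2^{n\sum_{i\in I}\alpha_i}\,p(A_I^n|C^n).$$
The right side tends to 1 in probability by the law of large numbers. Jensen's inequality and bounded convergence give $\liminf E\Psi^{-1/2}\ge1$. This expectation is the Bhattacharyya coefficient of the two laws, so their total variation distance tends to zero. ∎

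### B. Alignment Lemma

We use two standard inequalities in abelian groups:
$$H(U+U'+P)+H(P)\le H(U+P)+H(U'+P),\tag{17}$$
$$H(U-U')+H(P)\le H(U+P)+H(U'+P).\tag{18}$$
The Kaimanovich–Vershik inequality (17) holds for mutually independent variables [26]. Ruzsa's inequality (18) requires only that $P$ be independent of the pair $(U,U')$ [27]. It follows by applying submodularity to $(U+P,U'+P)$ and $(U,U')$.

**Lemma 2.** *Along a sequence of finite abelian groups, let $\simeq$ denote equality up to $o(\sigma)$, for some scale $\sigma$. Let $A,B$ be independent, with $H(A)\simeq H(B)\simeq H(A+B)$. Call $D$ aligned if $H(D+B^*)\simeq H(B)$, where $B^*$ is an independent copy of $B$.*

(i) *Every fixed integer combination of arbitrarily dependent copies of $B$ is aligned.*

(ii) *Let $\phi$ be a homomorphism with $H(A|\phi A)\simeq0$ or $H(B|\phi B)\simeq0$. Then $H(D|\phi D)\simeq0$ for every aligned $D$.*

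*Proof.* By (17), $H(B+B^*)\le H(A+B+B^*)\le2H(A+B)-H(A)$, so every copy of $B$ is aligned. Let $D,D'$ be aligned, and let $B^{**}$ be a further independent copy. By (18) and then (17),
$$\begin{aligned}
H(D-D'+B^*)&\le H(D+B^*+B^{**})+H(D'+B^{**})-H(B)\\
&\le H(D+B^*)+H(B^*+B^{**})+H(D'+B^{**})-2H(B)\simeq H(B).
\end{aligned}$$
Aligned variables are thus closed under subtraction, which proves (i).

For independent $D$ and $P$,
$$H(D|\phi D)=H(D+P\,|\,\phi(D+P),P)\le H(D+P)-H(\phi P).$$
Taking $(D,P)=(B,A)$ shows that the first hypothesis of (ii) implies the second. Taking $P=B^*$ then gives the conclusion. ∎
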